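# Source Coding with Free Bits and Tiered Convex Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmadypour and Gohari showed that an early stopping Huffman algorithm, running in $O(n\log n)$ time, optimally encodes an $n$-symbol source over a free $k$-ary channel and a binary channel with one price per bit. We extend this theorem to prices that are nondecreasing along the codeword and constant on each of $s$ tiers of bit positions. Prices may depend on the symbol and may be zero or infinite. With unit-cost arithmetic, our deterministic algorithm finds the optimal cost for every $k$, and an optimal code for any given $k$, in $O(sn\log n)$ time. For fixed $s$ this is the running time of the original algorithm, whereas earlier methods for general tiered prices are quadratic in the worst case. We also show that $O((sn)^{1-\epsilon})$ time is impossible, provided the Orthogonal Vectors hypothesis holds for unit-cost real arithmetic. The hard instances use numbers with polynomially many digits.

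## 1 Introduction

A source $X$ with an alphabet $\mathcal X$ of size $n\ge2$ is to be described over two noiseless links. The first carries a symbol $A=f(X)\in\{1,\dots,k\}$ at no charge, where $k\le n$. The second carries a binary word of length $\ell(X)\ge 0$, taken from a prefix-free code that depends on $A$. Ahmadypour and Gohari [1] charge one unit for each bit on the second link. Their main theorem states that the expected charge is minimized by the early stopping Huffman algorithm of [2], which merges the two smallest weights until $k$ remain.

We allow the price to rise as the word gets longer. Let $c_l(x)\in[0,\infty]$ be the price of the $l$th bit of the word for $x$, with the probability of $x$ included. Assume that $c_1(x)\le c_2(x)\le\cdots$, so that the cost of a word is convex in its length. The problem is to find

$$
\mathrm{OPT}(k)=\min\ \sum_{x\in\mathcal X}\sum_{l=1}^{\ell(x)}c_l(x), \tag{1}
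$$

where the minimum is over $f$ and the $k$ codes.

The prices have *$s$ tiers* if the positions $1,2,\dots$ are divided into $s$ intervals, on each of which $c_l(x)$ depends only on $x$. The first $s-1$ tiers have lengths $T_1,\dots,T_{s-1}$, and the last is unbounded. We write $L=T_1+\dots+T_{s-1}$. A *common tariff* is the case $c_l(x)=\beta_x\pi_l$, where $\beta_x>0$ is the weight of $x$.

### 1.1 Objective functions for prefix coding

Several cases of (1) have been studied.

1. *[Linear objective]* With one tier, (1) is the problem of [1], which takes $O(n\log n)$ time.
2. *[Length-limited objective]* Here $\pi_l=1$ for $l\le L$ and $\pi_l=\infty$ afterwards. The package-merge algorithm of Larmore and Hirschberg [3] takes $O(nL)$ time. After improvements in [4, 5], Chi and Lian [6] obtained $O(n\log(L+1))$ for sorted weights.
3. *[Convex objective]* Baer [7] extended package-merge to convex costs, with an $O(n^2)$ bound for a common tariff. In [8] he allowed free initial bits as well. Fujiwara and Jacobs [9] treat arbitrary nondecreasing convex costs by the same method.

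Banchhor et al. [10] study a related soft limit, with a budget on the bits beyond position $L$, and obtain $O(nL)$ time.

For general tiered prices, the best earlier method known to us is package-merge. It spends linear time on each bit position up to $\min\{L,n\}$, so it is quadratic in the worst case even for three tiers. The algorithm of [6] finds a shortest path with a prescribed number of edges between two fixed vertices of a Monge graph. With several tiers, the edge weights change along the path, and the vertices where they change are unknown.

### 1.2 New results for the tiered objective function

Theorem 4 solves (1) in $O(n\log n)$ time per tier, however long the tiers are. Throughout, arithmetic operations and comparisons have unit cost. The case $s=1$ is the main theorem of [1], and every fixed $s$ has the same running time. Read as a number partitioning problem, as in [1], each tiered tariff gives an objective function whose optimal partition can be found exactly.

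The gain over package-merge appears when tiers are much longer than $\log n$. For a single hard limit and a single $k$, we do not improve on [6].

Theorem 8 reduces Orthogonal Vectors to (1) with a common tariff. Under the Orthogonal Vectors hypothesis for unit-cost real arithmetic, the product $sn$ is therefore necessary up to subpolynomial factors, although such an input has only $O(n+s)$ numbers.

Several ingredients come from earlier work.

- The recurrence on numbers of internal nodes is from [11, 12].
- Charging a parameter $\lambda$ per level is the Lagrangian method of [13, 4].
- Following an optimal tree as a parameter grows is the approach of Karp and Orlin [14], which Erickson [15] combined with dynamic trees. Our updates also resemble those of adaptive Huffman coding [16].
- Stability of ranks in Huffman lists, related to Lemma 5(c), is used in [17].

Our main step is to show that after $\lceil\log n\rceil$ rounds in a tier, all the remaining package-merge lists can be read from one tree that changes at most $n$ times.

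Section 2 reviews package-merge and dynamic trees. Section 3 gives the algorithm and proves the main theorem. Section 4 proves the conditional lower bound. Logarithms are to base two.

## 2 Preliminaries

For a vector $v$, write $v[i]=v_1+\dots+v_i$, with $v[0]=0$. Vector inequalities are coordinatewise, and *sorted* means nondecreasing. Put $N=n-1$. We take all prices to be positive and finite until the end of the proof of Theorem 4, where this assumption is removed.

Kraft's inequality gives $\sum_x2^{-\ell(x)}\le k$ for every code. If the inequality is strict, decreasing a largest length by one preserves it and does not increase the cost. If equality holds, pairing nodes from the deepest level upward produces $k$ binary trees with the given leaf depths in $O(n)$ time. These trees define $f$ and the codes. They have $n-k$ internal nodes in total, so no length exceeds $n-k$. It is therefore enough to optimize over lengths that satisfy equality.

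**Definition 1.** Let $b\in\mathbb R^n$ and $p\in\mathbb R^N$ be positive and sorted. Call their entries *leaves* and *packages*, respectively. Let $\operatorname{merge}(b,p)=(a_1,\dots,a_{2n-1})$ be their sorted merge, with leaves placed before packages of equal value. Define

$$\Psi_b(p)_i=a_{2i-1}+a_{2i},\qquad 1\le i\le N .$$

The vector $\Psi_b(p)$ is sorted, is monotone in $b$ and $p$, and can be computed in $O(n)$ time. For $0\le i\le N$,

$$
\Psi_b(p)[i]=\min\{\,b[m]+p[j]:\ m+j=2i,\ 0\le m\le n,\ 0\le j\le N\,\}. \tag{2}
$$

Let $h=h(b)$ list the $N$ sums formed by Huffman's algorithm on $b$. With two queues it can be computed in $O(n)$ time. Huffman's algorithm removes entries in sorted order, so $\Psi_b(h)=h$. The first $2i$ entries of $\operatorname{merge}(b,h)$ are smaller than $h_i$, so at least $i+1$ of them are leaves. Hence

$$h_i>b_{i+1}. \tag{3}$$

Let $b^l$ be the sorted vector of the prices $c_l(x)$, with one fixed order of the symbols in each tier. Set $p^l=h(b^{L+1})$ for $l\ge L$, and define the other vectors by

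$$p^{l-1}=\Psi_{b^l}(p^l). \tag{4}$$

Then (4) holds for all $l\ge1$.

A *walk* is a sequence $i_0=n-k,i_1,i_2,\dots$ in $\{0,\dots,N\}$ that is eventually zero and has $m_l:=2i_{l-1}-i_l\in\{0,\dots,n\}$ for all $l$. Its *value* is $\sum_l b^l[m_l]$.

The *traceback* starts with $i_0=n-k$. At level $l$ it takes the first $2i_{l-1}$ entries of $\operatorname{merge}(b^l,p^l)$. It lets $i_l$ be the number of packages taken and $U_l$ the set of symbols whose leaves are taken.

The following lemma is the package-merge method [3, 7, 9] in the form we need.

**Lemma 2.** *We have $p^{l-1}\le p^l$ for all $l\ge 1$. Both $\mathrm{OPT}(k)$ and the least value of a walk equal $p^0[n-k]$. Moreover, $U_1\supseteq U_2\supseteq\cdots$, and the lengths $\ell(x)=|\{l:x\in U_l\}|$ are optimal.*

*Proof.* The first claim holds with equality for $l>L$. It follows for smaller $l$ by downward induction, using $b^l\le b^{l+1}$ and monotonicity.

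By (2) and (4), every walk satisfies

$$b^l[m_l]\ge p^{l-1}[i_{l-1}]-p^l[i_l], \tag{5}$$

so its value is at least $p^0[n-k]$.

Take lengths with Kraft sum $k$, and let $m_l=|\{x:\ell(x)\ge l\}|$. Then $\sum_l m_l2^{-l}=n-k$. The numbers $i_l=\sum_{j>l}m_j2^{l-j}$ lie in $[0,n)$ and satisfy $i_l=2i_{l-1}-m_l$, so they form a walk. The cost of the lengths is at least its value.

The traceback attains equality in (5). Prices are bounded away from zero, so only finitely many $U_l$ are nonempty. After the last of them, $i_l$ doubles at each step and stays bounded, so it is zero. Thus the traceback is a walk of value $p^0[n-k]$.

If $x\in U_{l+1}$, then $i_l\ge1$ and $c_l(x)\le c_{l+1}(x)<p^l_{i_l}$. Package $i_l$ is taken at level $l$, so $x\in U_l$. The stated lengths therefore have cost $p^0[n-k]$ and Kraft sum $n-\sum_l|U_l|2^{-l}=k$. ∎

We also use a standard data structure.

**Lemma 3** (Sleator and Tarjan [18]; Alstrup et al. [19, Theorems 2, 3, 15 and Lemma 5]). *An edge-weighted forest on $n$ vertices can be maintained deterministically in $O(\log n)$ time for each of the following operations:*

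- *inserting or deleting an edge;*
- *adding a constant to all weights on a path;*
- *finding a lightest edge on a path;*
- *counting the edges of a path, or finding its $t$-th vertex.*

*Weights are only added, subtracted and compared.*

## 3 The Source Coding Problem

By Lemma 2, the task is to compute $p^0$ and to support the traceback. Algorithm 1 does so without computing every $p^l$. Its subroutine Sweep is given below as Algorithm 2.

> **Algorithm 1: Tiered Huffman Algorithm**
>
> 1. Sort the prices in each tier. Set $q\leftarrow h(b^{L+1})$.
> 2. For $j=s-1,\dots,1$, let $b$ be the price vector of tier $j$, and do the following.
>    - Put $t=\min\{T_j,\lceil\log n\rceil\}$, and apply $q\leftarrow\Psi_b(q)$ exactly $t$ times.
>    - If $t<T_j$, set $q\leftarrow\mathrm{Sweep}(b,q,T_j-t)$, which equals $\Psi_b^{T_j-t}(q)$.
> 3. Report $\mathrm{OPT}(k)=q[n-k]$ for every $k$. Run the traceback for the desired $k$.

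As an example, take the weights $(1,1,2,3,5,8,13)$, the tariff $(1,1,4,4,\dots)$ and $k=2$. The vectors $p^2,p^1,p^0$ are

$$(8,16,28,48,80,132)\mapsto(2,5,13,21,44,128)\mapsto(2,4,8,13,26,65).$$

Thus $\mathrm{OPT}(2)=53$. The traceback gives the lengths $(2,2,2,2,2,2,1)$, which are realized by the groups $(1,1,2,3)$ and $(5,8,13)$. The early stopping Huffman code puts $13$ in a group of its own and costs $84$ under this tariff.

**Theorem 4.** *Suppose the prices $c_l(x)\in[0,\infty]$ are nondecreasing in $l$ and have $s$ tiers. With unit-cost addition, subtraction and comparison, Algorithm 1 computes $\mathrm{OPT}(k)$ for all $1\le k\le n$ in $O(sn\log n)$ total time. If the prices in each tier are already sorted, the time is*

$$O\Big(n+n\sum_{j<s}\min\{T_j,\log n\}\Big).$$

*For any given $k$, an optimal partition and its code trees are then found in $O(sn)$ further time.*

The proof rests on three lemmas about a single tier. Fix $b$, and write $\Psi=\Psi_b$ and $h=h(b)$. Let $q$ be positive and sorted, with $\Psi(q)\le q$. Define

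$$q^t=\Psi^t(q)\quad(t\ge0),\qquad \Delta_t(i)=q^{t-1}[i]-q^t[i]\quad(t\ge1).$$

Monotonicity gives $q^0\ge q^1\ge\cdots$. Thus $\Delta_t(i)$ is nondecreasing in $i$, and $\Delta_t(0)=0$.

**Lemma 5.**

*(a) $\Delta_{t+1}(i)\le\Delta_t(i-1)$ for $t\ge1$ and $1\le i\le N$.*

*(b) $q^t=h$ for $t\ge N$. In particular, $q^t\ge h$ for all $t$.*

*(c) $q^t_i\le h_{i+1}$ for $t\ge\lceil\log n\rceil$ and $i<N$.*

*Proof.* (a) The first $2i$ entries of $\operatorname{merge}(b,q^t)$ are smaller than $q^{t+1}_i\le q^t_i$. So they include $j\le i-1$ packages. By (2),

$$q^{t+1}[i]=b[2i-j]+q^t[j],\qquad q^t[i]\le b[2i-j]+q^{t-1}[j].$$

Subtracting gives $\Delta_{t+1}(i)\le\Delta_t(j)\le\Delta_t(i-1)$.

(b) By (a), $\Delta_t(i)=0$ for $t>i$, so $q^N$ is a fixed point of $\Psi$. For any positive fixed point and any $i\ge1$, the argument in (a) shows that the minimum in (2) is attained with $j<i$. Its prefix sums are therefore determined by induction on $i$. Hence $q^N=h$.

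(c) Say that $p$ has *lag $d$* if $p_i\le h_{i+d}$ whenever $i+d\le N$. Suppose this holds, and let $a=\operatorname{merge}(b,p)$ and $a'=\operatorname{merge}(b,h)$.

Let $r+d\le2n-1$, and suppose the first $r+d$ entries of $a'$ consist of $m$ leaves and $j$ packages. Then at least $m+\max\{j-d,0\}\ge r$ entries of $a$ are at most $a'_{r+d}$. Thus $a_r\le a'_{r+d}$. With $e=\lceil d/2\rceil$ and $i+e\le N$, we get

$$\Psi(p)_i\le a'_{2i+2e-1}+a'_{2i+2e}=h_{i+e}.$$

So $\Psi(p)$ has lag $\lceil d/2\rceil$. Every vector has lag $N$, and (c) follows. ∎

After $\lceil\log n\rceil$ rounds we rename the current vector $q$. For the next two lemmas we may then assume that

$$h_1\le q_1\le h_2\le q_2\le\cdots\le h_N\le q_N. \tag{6}$$

This has two consequences. Every vector between $h$ and $q$ is sorted, and each leaf lies in at most one of the intervals $(h_j,q_j]$.

We now move continuously from $h$ to $q$. For $\lambda\ge0$, put

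$$I_{t,i}=\big[\Delta_t(i-1),\Delta_t(i)\big),\qquad y_i(\lambda)=h_i+\sum_{t\ge1}\big|I_{t,i}\cap[0,\lambda]\big|,$$

where $|\cdot|$ denotes length. The interval $I_{t,i}$ has length $q^{t-1}_i-q^t_i$. By Lemma 5(a), $I_{t+1,i}$ lies to its left. Together with Lemma 5(b), this shows that $y_i$ rises from $q^t_i$ to $q^{t-1}_i$ as $\lambda$ crosses $I_{t,i}$. In particular,

$$y_i\big(\Delta_{T+1}(i)\big)=q^T_i\qquad(T\ge0). \tag{7}$$

Also $y(0)=h$ and $y(\Lambda)=q$, where $\Lambda=\Delta_1(N)$.

Let $\nu_j(\lambda)=|\{m\le n:b_m\le y_j(\lambda)\}|$. Package $j$ occupies position $j+\nu_j$ in $\operatorname{merge}(b,y(\lambda))$. Define its *parent* to be $\lceil(j+\nu_j)/2\rceil$. By (3), the parent lies in $\{j+1,\dots,n\}$. This defines a tree on $\{1,\dots,n\}$ with root $n$.

For $\lambda<\Lambda$, let $\sigma(\lambda)$ be the unique index with $\lambda\in I_{1,\sigma}$. The *active path* $v_1=\sigma,v_2,\dots$ leads from $\sigma$ to the root. We set $v_t=n$ once the root has been reached.

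**Lemma 6.** *Assume (6), and let $0\le\lambda<\Lambda$. The right derivative of $y_i$ at $\lambda$ is $1$ if $i$ is on the active path and $0$ otherwise. Moreover, for $t\ge1$ and $0\le i\le N$,*

$$v_t(\lambda)\le i\iff\lambda<\Delta_t(i). \tag{8}$$

*Proof.* We have $q^t[i]=h[i]+\sum_{u>t}\Delta_u(i)$, and $\Delta_u(i)$ is nonincreasing in $u$. Hence

$$y(\lambda)[i]=h[i]+\sum_{t\ge1}\min\{\lambda,\Delta_t(i)\}=\min_{t\ge0}\big(q^t[i]+\lambda t\big). \tag{9}$$

The vector $y(\lambda)$ is sorted by (6), so (2) applies to it. Substituting (9) and exchanging the two minima gives

$$\Psi(y(\lambda))[i]=\min_{t\ge0}\big(q^{t+1}[i]+\lambda t\big)=h[i]+\sum_{t\ge2}\min\{\lambda,\Delta_t(i)\}.$$

Subtract this from (9) and take differences in $i$:

$$y_i(\lambda)=\Psi(y(\lambda))_i+\big|I_{1,i}\cap[0,\lambda]\big|. \tag{10}$$

The index $\sigma$ and all the $\nu_j$ are constant on some interval $[\lambda,\lambda+\eta)$ with $\eta>0$. There, $\Psi(y)_i$ is a constant plus the sum of $y_j$ over the children $j$ of $i$. So the right derivatives satisfy

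$$y_i'=\mathbf 1\{i=\sigma\}+\sum_{j\text{ child of }i}y_j' .$$

Children have smaller indices than their parents, so the first claim follows by induction on $i$.

The right derivative of $y[i]$ is therefore $|\{t:v_t\le i\}|$. By (9), it also equals $|\{t:\Delta_t(i)>\lambda\}|$. Both sets are initial segments of the positive integers, so they coincide. ∎

Thus $y$ can be followed from $\Delta_1$ and the current tree alone. Equations (7) and (8) tell us when to read each coordinate.

Give the edge from $j$ to its parent the weight $b_{\nu_j+1}-y_j$, called its *slack*. Here $b_{n+1}=2q_N$ is a sentinel that no $y_j$ reaches. We store $\nu_j$ and the slack, which together determine $y_j$.

> **Algorithm 2: Sweep$(b,q,T)$**
>
> Compute $h$ and $\Delta_1(0),\dots,\Delta_1(N)$. Build the tree for $\lambda=0$. Set $i\leftarrow1$, and set $\tau(m)\leftarrow\infty$ for every leaf $m$.
>
> While $\lambda<\Lambda$:
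>
> 1. Let $\sigma$ be the least index with $\Delta_1(\sigma)>\lambda$.
> 2. While $i<v_{T+1}$, output $y_i$ and increase $i$.
> 3. Let $\delta$ be the smaller of $\Delta_1(\sigma)-\lambda$ and the least slack on the active path. Add $\delta$ to $\lambda$, and subtract it from every slack on that path.
> 4. While some $j=v_t$ on that path has slack zero, put $m=\nu_j+1$. Set $\tau(m)\leftarrow t$ and $\nu_j\leftarrow m$, and set the slack of $j$ to $b_{m+1}-b_m$. Do not change any parent yet.
> 5. Attach each vertex changed in Step 4 to its new parent.
>
> Output the remaining values $y_i,\dots,y_N$.

**Lemma 7.** *Assume (6). Algorithm 2 outputs $q^T$ in $O(n\log n)$ time. Afterwards, for every $u\ge0$, the position of leaf $m$ in $\operatorname{merge}(b,q^u)$ is*

$$m+|\{j:q_j<b_m\}|+\mathbf 1\{u\ge\tau(m)\}. \tag{11}$$

*Proof.* By Lemma 6, Step 3 advances to the next value of $\lambda$ at which some $\nu_j$ changes or $I_{1,\sigma}$ ends. Steps 4 and 5 restore the tree and the slacks at that value. Parents always have larger indices, so no cycle arises during Step 5.

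By (8), $y_i$ is output at the first visited $\lambda$ with $\lambda\ge\Delta_{T+1}(i)$. The vertex $v_{T+1}$ is constant on each interval $[\lambda,\lambda+\delta)$ traversed in Step 3. By (8) again, $\Delta_{T+1}(i)$ cannot lie strictly inside such an interval. It lies in $[0,\Lambda]$, so it is itself visited. By (7), the output is $q^T_i$.

Step 4 handles the pair $(j,m)$ once if $h_j<b_m\le q_j$, and never otherwise. By (6), there are at most $n$ such pairs. Each iteration of the main loop handles such a pair or reaches the end of an interval $I_{1,\sigma}$. There are therefore fewer than $2n$ iterations. The index $\sigma$ only increases. Including initialization and output, the algorithm uses $O(n)$ operations of Lemma 3.

It remains to prove (11). The position of leaf $m$ is $m+|\{j:q^u_j<b_m\}|$. An index $j$ with $q_j<b_m$ is always counted, and one with $b_m\le h_j$ is never counted. At most one other index $j$ exists, and if there is none then $\tau(m)=\infty$.

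If there is one, let $t=\tau(m)$. By (8), the interval traversed just before $\tau(m)$ was set lies in $I_{t,j}$. Over it, $y_j$ increased strictly to $b_m$. Hence $q^t_j<b_m\le q^{t-1}_j$, and $j$ is counted exactly when $u\ge t$. ∎

*Proof of Theorem 4.* Suppose that Algorithm 1 enters a tier with $q=p^l$, where $l$ is the last position of the tier. This holds for the first tier it processes. By Lemma 2, $\Psi_b(q)=p^{l-1}\le q$, and the inequality $\Psi_b(q)\le q$ persists under iteration. If Sweep is called, then (6) holds by Lemma 5, so Lemma 7 applies. The algorithm therefore leaves the tier with $p^{l-T_j}$. By induction it ends with $p^0$, and Lemma 2 gives all the optimal costs.

Tier $j$ takes $O(n\min\{T_j,\log n\})$ time, and the unbounded tier takes $O(n)$. Sorting adds $O(sn\log n)$.

For the traceback, store the leaf positions in every round that is computed directly. For each sweep, store $\tau(m)$ and $|\{j:q_j<b_m\}|$ for every $m$. In the unbounded tier, one list serves all levels. By (11), the position of any leaf at any level is now available in constant time.

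Within a tier, the sets $U_l$ are shrinking prefixes of one fixed order. A single downward scan finds their sizes, and also the number of bits that each symbol receives in the tier. Fewer than $n$ levels have $U_l\ne\emptyset$. The lengths and the code trees are thus obtained in $O(sn)$ time.

Finally, suppose that some prices are $0$ or $\infty$. Replace them by $\varepsilon$ and $1/\varepsilon$, respectively. Only finitely many length vectors have Kraft sum $k$. So for all small $\varepsilon>0$, the new prices are nondecreasing, and every minimizer for them is a minimizer for the original prices.

The algorithm only adds, subtracts and compares costs. Each cost it handles has the form $u/\varepsilon+v+w\varepsilon$, and we store it as the triple $(u,v,w)$. Lexicographic comparison simulates a run with sufficiently small $\varepsilon$, at constant overhead. A reported optimum $(u,v,w)$ stands for $v$ if $u=0$ and for $\infty$ otherwise. ∎

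For $s=1$ the theorem gives $\mathrm{OPT}(k)=h_1+\dots+h_{n-k}$. This is the cost of the first $n-k$ Huffman merges, so we recover the main theorem of [1].

## 4 Dependence on the Number of Tiers

The Orthogonal Vectors problem asks whether two sets $V,V'\subseteq\{0,1\}^d$ contain vectors $\alpha\in V$ and $\gamma\in V'$ with $\langle\alpha,\gamma\rangle=0$. In this section, all four arithmetic operations and comparisons on real numbers have unit cost. There is no rounding operation.

**Theorem 8.** *Let $|V|=w\ge1$, $|V'|=r\ge2$ and $d\ge1$. One can construct $n$ positive weights, an increasing common tariff with $s$ tiers, and a number $Z$, where*

$$s=\Theta\big(w(d+\log r)\big),\qquad n=\Theta(rd+s),$$

*such that $\mathrm{OPT}(1)<Z$ if and only if an orthogonal pair exists. The construction takes $O(n)$ unit-cost operations.*

*Proof.* We first choose weights for which a geometric tariff has many optimal walks. Each walk selects a delay and a vector of $V'$. A small change in the tariff then tests that vector against a vector of $V$ determined by the delay.

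**Tight walks.** Put $g=10^{2r-1}$. We build a sorted list $a_1,\dots,a_{2N+1}$ of positive integers, two entries at a time. Pair $i$ creates package $i$, of value $g(a_{2i-1}+a_{2i})$. Packages are placed later in the same list, in order of creation, and are *pending* until then. The $n=N+1$ other entries are leaves. They form the sorted weight vector $\beta$.

The first $j$ packages sum to $g\,a[2j]$. Hence

$$\beta[2i-j]+g\,a[2j]-a[2i]\ge0. \tag{12}$$

Call the step $i\to j$ *tight* if equality holds. This happens exactly when some choice of the $2i$ smallest entries contains $j$ packages.

For a walk from $N$, write $M_l=\beta[m_l]$, and put $Z=a[2N]$. Multiply (12) for step $l$ by $g^{l-1}$ and sum over $l$. This shows that $\sum_l g^{l-1}M_l$ equals $Z$ if all steps are tight, and is at least $Z+1$ otherwise.

The list is built in four stages. No value will occur more than twice, so pair sums, and hence packages, increase strictly. After Stage 1 and after each later move, all pending packages exceed all entries already placed.

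**Stage 1: storing $V'$.** Write $V'=\{\gamma^1,\dots,\gamma^r\}$, and set $\gamma^\xi_0=0$. Put $\omega_0=0$ and

$$\omega_{\xi+tr}=(1+\gamma^\xi_t)\,100^{\xi+tr}\qquad(1\le\xi\le r,\ 0\le t\le d).$$

For $i\le r$, pair $i$ consists of two leaves of weight $(\omega_i-\omega_{i-1})/2$. For $r<i\le(d+1)r$, it consists of package $i-r$ followed by a leaf of weight $\omega_i-\omega_{i-1}$.

We have $\omega_i-\omega_{i-1}\in[0.98,2]\cdot100^i$. By induction, package $i-r$ lies in $[0.098,0.3]\cdot100^i$, and the sum of pair $i$ lies in $[0.98,3]\cdot100^i$. So the list is sorted, different pairs have no ties, and the $r$ pending packages exceed every entry. The only tight step from $i$ goes to $\max\{i-r,0\}$, and it has $M_l=\omega_i$.

**Stage 2: selecting a vector of $V'$.** While more than two packages are pending, perform a round as follows. Divide the currently pending packages, in order, into triples and at most two singles.

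- For a single $j$ of value $u$, append $(u,u)$, where one entry is a new leaf. The tight step from this pair goes to $j$.
- For a triple $j,j+1,j+2$ with values $u<v<v'$, append $(u,v),(v,v')$, where one $v$ is a new leaf. The tight steps from the first pair go to $j$ and $j+1$. The tight step from the second goes to $j+2$.

Each round multiplies the number of pending packages by a factor between $2/3$ and $4/5$. So there are $O(r)$ new pairs in all.

When only two packages $j,j+1$ remain, with values $u<v$, append $(u,v),(v,g(u+v))$. One $v$ is a new leaf, and the last entry is package $j+2$. The tight steps are $j+3\to j+2$, $j+2\to j+1$ and $j+2\to j$.

One package is now pending. Every tight walk from $j+3$ reaches $\{dr+1,\dots,dr+r\}$ after the same number $E=\Theta(\log r)$ of steps, and every element of this set can be reached. Put

$$D=E+d+2,\qquad Q=wD,\qquad C=2Q+2 .$$

**Stage 3: a geometric stretch.** Let $u$ denote the value of the pending package and $W$ the total leaf weight so far. Fix $\rho=2g+u+2$, using the value of $u$ at the start of this stage. Repeat the following $C$ times: append the pending package and a leaf of weight $(\kappa-1)W$. Take $\kappa=2\rho$ in repetition $Q+2$ and $\kappa=\rho$ in all others.

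The first new leaf exceeds $u$. After each repetition, the new values satisfy $u<2gW<(\rho-1)W$, so the order is preserved. The tight steps are $i\to i-1$. List their values of $M_l$, in the order of the walk, as $\mu_1,\dots,\mu_C$. Then

$$\mu_t=\rho\,\mu_{t+1}\quad(t<C,\ t\ne Q+1),\qquad \mu_{Q+1}=2\rho\,\mu_{Q+2}. \tag{13}$$

**Stage 4: selecting a delay.** Repeat the following $Q$ times. Let the pending package be $j$, with value $u$, and put $v=2gu$. Append

$$(u,u),\quad(2u,v),\quad(v,g(2u+v)).$$

These entries are packages $j,j+1,j+2$ and three new leaves $u,2u,v$. The tight steps lead from $j+3$ to $j+2$, and from there to $j$, either directly or through $j+1$. After the last repetition, place the pending package as $a_{2N+1}$. From now on, $W=\beta[n]$.

A tight walk spends $2Q+\delta$ steps in Stage 4, for some $\delta\in\{0,\dots,Q\}$. It enters Stage 1 at $\xi+dr$, for some $\xi\in\{1,\dots,r\}$. Every pair $(\delta,\xi)$ occurs. With $e(\delta)=2Q+\delta+C+E+d+1$, we have

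$$
\begin{aligned}
M_{2Q+\delta+t}&=\mu_t &&(1\le t\le C),\\
M_{e(\delta)-t}&=\omega_{\xi+tr} &&(0\le t\le d),\\
M_l&=0 &&(l>e(\delta)).
\end{aligned}\tag{14}
$$

**Storing $V$ in the tariff.** Assign the delays $D,2D,\dots,wD$ to the vectors of $V$. Let $\alpha\in V$ have delay $\delta_\alpha$, and write $e=e(\delta_\alpha)$. Define the linear form

$$R_\alpha(M)=\sum_{t=0}^d\theta_t\big(M_{e-t}-\rho^{t+1}M_{e+1}\big),$$

where $\theta_0=-\tfrac12-\sum_{t=1}^d\alpha_t$ and $\theta_t=\alpha_t100^{-tr}$ for $t\ge1$. Consider a tight walk whose delay $\delta$ is one of the assigned delays. There are three cases.

1. If $\delta\le\delta_\alpha-D$, then $e(\delta)<e-d$. Every term vanishes by (14).
2. If $\delta\ge\delta_\alpha+D$, then $M_{e-d},\dots,M_{e+1}$ are consecutive terms $\mu_t$. The smallest index is $\delta_\alpha-\delta+C+E+1\ge Q+2$, and the largest is $\delta_\alpha-\delta+C+D\le C$. Hence $R_\alpha(M)=0$ by (13).
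3. If $\delta=\delta_\alpha$, then (14) gives $R_\alpha(M)=100^\xi\big(\langle\alpha,\gamma^\xi\rangle-\tfrac12\big)$.

To exclude the other delays, let

$$R'(M)=\sum_{\delta'}\big(M_{3Q+1+\delta'}-\rho M_{3Q+2+\delta'}\big),$$

where $\delta'$ ranges over the unassigned elements of $\{0,\dots,Q\}$. On a tight walk, the term for $\delta'$ is $\mu_t-\rho\mu_{t+1}$ with $t=Q+1+\delta'-\delta\in[1,C-1]$. By (13), $R'(M)=0$ if $\delta$ is assigned, and $R'(M)\ge1$ otherwise.

Let $\|\cdot\|$ be the sum of the absolute values of the coefficients of a form. Set

$$R=\sum_\alpha R_\alpha+\Big(1+W\,\Big\|\sum_\alpha R_\alpha\Big\|\Big)R' .$$

Since $0\le M_l\le W$, a tight walk with an unassigned delay has $R(M)>0$. So some tight walk has $R(M)<0$ exactly when an orthogonal pair exists.

Put $L=e(Q)+1$, and write $R(M)=\sum_{l\le L}z_lM_l$. Define

$$\pi_l=g^{l-1}+\frac{z_l}{2W\|R\|}\quad(l\le L),\qquad \pi_l=g^L+Z\quad(l>L).$$

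Each perturbation has absolute value at most $1/2$. The tariff is therefore positive and increases through $s=L+1$ tiers.

A walk with $m_l>0$ for some $l>L$ has value greater than $Z$. Any other walk that is not tight has value at least $Z+1/2$. A tight walk has value $Z+R(M)/(2W\|R\|)$. By Lemma 2, $\mathrm{OPT}(1)<Z$ exactly when an orthogonal pair exists.

Finally, $s=\Theta(Q)$ and $n=\Theta(rd+Q)$. The list, the powers and the forms are computed in $O(n)$ operations. ∎

We use the following version of the Orthogonal Vectors hypothesis. For no $\eta>0$ can the problem with $|V|=|V'|=r$ and $d=\lceil\log^2r\rceil$ be decided in $O(r^{2-\eta})$ operations in the model of this section.

**Corollary 9.** *Assume this hypothesis, and fix $\epsilon>0$ and $0<\zeta\le1$. Then no algorithm computes $\mathrm{OPT}(1)$ in $O((sn)^{1-\epsilon})$ operations, even for common tariffs with $s=n^{\zeta+o(1)}$ tiers.*

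*Proof.* Cover $V$ by $O(r^{1-\zeta})$ sets of size $\lceil r^\zeta\rceil$, and apply Theorem 8 to each. Every instance has $n=r^{1+o(1)}$ and $s=r^{\zeta+o(1)}$. Constructing and solving all of them would take $r^{2-\zeta+o(1)}+r^{2-\epsilon(1+\zeta)+o(1)}$ operations, contrary to the hypothesis. ∎

**Remark 10.** On the word RAM, the Orthogonal Vectors hypothesis follows from the Strong Exponential Time Hypothesis [20]. Our reduction produces numbers with polynomially many digits, so Corollary 9 needs the hypothesis for unit-cost real arithmetic. It gives no lower bound for inputs whose numbers fit in a machine word. Theorems 4 and 8 are unconditional.

## 5 Conclusion

Source coding with free bits remains solvable in $O(n\log n)$ arithmetic operations when the single price per bit is replaced by any fixed number of nondecreasing tiers. With $s$ tiers, $O(sn\log n)$ operations give the optimal cost for every size of the free channel. Under the Orthogonal Vectors hypothesis for unit-cost real arithmetic, this bound cannot be improved by a polynomial factor. We leave open whether the logarithm can be removed for sorted prices, and whether particular smooth costs, such as the squared length, admit near-linear algorithms.
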